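# Pairwise Sasvi: Safe Screening Beyond the Margin at the Cost of a Dome Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Sasvi is guaranteed to eliminate a unit-norm Lasso feature once the margin of its dual constraint exceeds $2r$, where $r$ is the radius of the safe region. On correlated designs these margins can be arbitrarily small. We propose Pairwise Sasvi, a rule that is always safe and eliminates everything Dynamic Sasvi does. With high probability, it also rejects every signed feature whose margin exceeds $Cr$ *times its distance to the nearest active feature*. If the number of features $d$ is polynomial in the number of samples $n$, then $C$ is a constant and a test still costs $O(nd)$, after one $O(nd\log d)$ preprocessing step. On smooth dictionaries, the surviving fraction of features is essentially squared. We prove that any safe rule based on matrix-vector products needs $\Omega(n)$ products to give the same guarantee. We also prove a matching limit for rules that know all distances between features up to a factor of two.

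## 1 Introduction

Most features of a large Lasso problem (Tibshirani, 1996) do not appear in its solution. Safe screening (El Ghaoui et al., 2010) certifies this for individual features so that the solver can drop them. Sequential rules such as Sasvi (Liu et al., 2014) start from the solution at another regularization level, whereas dynamic rules (Bonnefoy et al., 2015) start from the current iterate.

Progress on dynamic rules has come from shrinking a region that contains the dual solution. Yamada & Yamada (2021) proved that their Dynamic Sasvi dome is safe and lies inside the Gap Safe regions (Fercoq et al., 2015; Ndiaye et al., 2017). For Lasso, the Hölder dome of Tran et al. (2022) is the same set. The RYU ball (Tran et al., 2025) unifies the known safe balls, including the smallest ball around this dome. The elimination guarantees of these rules compare the radius with the *margin* of a feature (cf. Ndiaye et al., 2020). A feature that resembles an active one has a small margin, so it is eliminated late.

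In this paper, we replace the margin with a quantity that does not degrade in this way. Each feature is compared with a rival feature of its own. The uncertainty of the comparison is the radius multiplied by the distance between the two. The difficulty is to find good rivals without examining $d^2$ pairs.

Several ingredients have precedents. The closest work is Xiang et al. (2017), who cut a safe sphere with a few feature constraints shared by all tested features. Raj et al. (2016) compare each feature with the current fit. Herzet & Drémeau (2017) use the proximity of features to make tests cheaper. Bounding a difference between competitors is standard in dead-end elimination (Goldstein, 1994) and linear bandits (Soare et al., 2014), and Flinth et al. (2023) use derivatives of a dual certificate to refine grids. What we add is a provably near-best choice of all rivals at the cost of an ordinary test, together with its consequences and lower bounds.

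**Contribution:**

- We give a rule that dominates Dynamic Sasvi and replaces the margin in its guarantee with a slope (Theorem 6).
- We bound the slope for arbitrary designs with a noisy response (Theorem 8). On smooth dictionaries, we prove a polynomial reduction in the number of surviving features (Theorem 9).
- We show that no safe rule using $o(n)$ matrix-vector products has this guarantee, whatever its region (Theorem 10). We also show that the slope is the right threshold when distances are known approximately (Theorem 11).

## 2 Preliminary

This section fixes the problem and recalls the theorem to be improved.

### 2.1 Notation

The norm $\|\cdot\|$ and the distance $\mathrm{dist}$ are Euclidean. The columns of $X\in\mathbb R^{n\times d}$ are $x_1,\dots,x_d$. The orthogonal projector onto a subspace $U$ is $P_U$. Costs count arithmetic operations and scalar random draws.

### 2.2 Problem Formulation and Dual Problem

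A *Lasso-like* problem minimizes
$$P(\beta)=\tfrac12\|y-X\beta\|^2+g(\beta),$$
where $g$ is proper, lower semicontinuous, convex and positively homogeneous, and a minimizer $\hat\beta$ exists. Its dual maximizes $D(\theta)=y^\top\theta-\frac12\|\theta\|^2$ over
$$\mathcal C=\{\theta\mid \theta^\top X\beta\le g(\beta)\ \text{for all }\beta\}.$$
The dual solution $\hat\theta=y-X\hat\beta$ is the projection of $y$ onto $\mathcal C$.

Our main case is Lasso, $g=\|\cdot\|_1$, with the regularization parameter absorbed into $y$. We call the elements of the set $\mathcal V=\{\pm x_1,\dots,\pm x_d\}$ *atoms*. Then $\mathcal C=\{\theta\mid a^\top\theta\le1\ \forall a\in\mathcal V\}$, and the *active* atoms are
$$\mathcal E=\{a\in\mathcal V\mid a^\top\hat\theta=1\}.$$
To *reject* $a$ is to certify that $a\notin\mathcal E$. If both $x_j$ and $-x_j$ are rejected, then $\hat\beta_j=0$ in every solution, and feature $j$ is eliminated.

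### 2.3 Dynamic Sasvi

Fix $\tilde\beta\in\mathrm{dom}(g)$ and $\tilde\theta\in\mathcal C$. Let $\mu=X\tilde\beta$, $\theta_o=\frac12(y+\tilde\theta)$, and
$$\alpha=\max\Big(0,\frac{\theta_o^\top\mu-g(\tilde\beta)}{\|\mu\|^2}\Big),\qquad \theta_c=\theta_o-\alpha\mu,\qquad r^2=\tfrac14\|y-\tilde\theta\|^2-\alpha^2\|\mu\|^2,$$
with $\alpha=0$ if $\mu=0$.

**Theorem 1** (Yamada & Yamada, 2021). *For a Lasso-like problem,*
$$\hat\theta\in\mathcal R^{\rm DS}:=\{\theta\mid\|\theta-\theta_o\|\le\tfrac12\|y-\tilde\theta\|,\ \theta^\top\mu\le g(\tilde\beta)\}\subset\{\theta\mid\|\theta-\theta_c\|\le r\}.$$

The same paper expresses $S(v):=\max_{\theta\in\mathcal R^{\rm DS}}v^\top\theta$ in closed form through $v^\top\theta_o$, $v^\top\mu$ and $\|v\|$. Dynamic Sasvi rejects $a$ when $S(a)<1$.

The radius is controlled by the duality gap
$$G=P(\tilde\beta)-D(\tilde\theta)=\tfrac12\|y-\mu-\tilde\theta\|^2+g(\tilde\beta)-\tilde\theta^\top\mu .$$

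**Lemma 2** (cf. Tran et al., 2025). *We have $r^2\le G$.*

**(Proof)** The number $r^2$ is the minimum over $t\ge0$ of $\frac14\|y-\tilde\theta\|^2+t^2\|\mu\|^2-2t(\theta_o^\top\mu-g(\tilde\beta))$. At $t=\frac12$ this equals $G-\frac14\|y-\mu-\tilde\theta\|^2$. $\square$

### 2.4 Margin and Slope

The *margin* and the *slope* of an atom are
$$\Delta(a)=1-a^\top\hat\theta,\qquad \Lambda(a)=\max_{b\in\mathcal V\setminus\{a\}}\frac{(b-a)^\top\hat\theta}{\|b-a\|}.$$
The second is modeled on the global slope of metric analysis (Ambrosio et al., 2008). By Theorem 1, Dynamic Sasvi rejects $a$ whenever
$$\Delta(a)>2r\|a\|.\tag{1}$$
If $a\notin\mathcal E\ne\emptyset$, choosing $b$ to be the nearest active atom gives
$$\Lambda(a)\ge\frac{\Delta(a)}{\mathrm{dist}(a,\mathcal E)}.\tag{2}$$
For unit-norm columns the slope is therefore at least half the margin, and their ratio can be arbitrarily large.

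## 3 General Framework for Screening by Comparison

We allow a different safe region for each tested direction.

**Lemma 3.** *Consider a Lasso-like problem and any $\beta'\in\mathrm{dom}(g)$. The region $\mathcal R^{\rm DS}\cap\{\theta\mid\theta^\top X\beta'\le g(\beta')\}$ contains $\hat\theta$, and for every $v\in\mathbb R^n$,*
$$v^\top\hat\theta\le\min\{S(v),\ g(\beta')+S(v-X\beta')\}.$$

**(Proof)** Write $v=X\beta'+(v-X\beta')$ and use $\hat\theta\in\mathcal C\cap\mathcal R^{\rm DS}$. $\square$

For Lasso, take $\beta'$ to be a signed coordinate vector. For any *rival* $\pi(a)\in\mathcal V$, it is then safe to reject $a$ when
$$S(a)<1\quad\text{or}\quad S(a-\pi(a))<0.\tag{3}$$
We select rivals with a structure that depends on $X$ alone.

**Definition 4.** *A $c$-cover is a family of sets $K\subset\mathcal V$ with weights $w_K$ such that*

1. *each $K$ has diameter at most $w_K$;*
2. *any distinct $a,b\in\mathcal V$ lie in a common $K$ with $w_K\le c\|a-b\|$.*

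For each $K$, let $b_K$ maximize $b^\top\theta_c$ over $b\in K$. Define
$$K(a)\in\operatorname*{argmax}_{K\ni a}\ \big(b_K^\top\theta_c-rw_K\big),\qquad \pi(a)=b_{K(a)}.\tag{4}$$

**Theorem 5.** *If rivals are chosen by (4) from a $c$-cover, test (3) rejects every atom with $\Lambda(a)>(c+1)r$.*

**(Proof)** Let $b$ attain $\Lambda(a)$, and let $K$ be the set given by property 2. Since $\|\hat\theta-\theta_c\|\le r$,
$$(b_K-a)^\top\theta_c\ge(b-a)^\top\theta_c>cr\|b-a\|\ge rw_K .$$
The maximum in (4) thus exceeds $a^\top\theta_c$. By property 1,
$$(\pi(a)-a)^\top\theta_c>rw_{K(a)}\ge r\|\pi(a)-a\|.$$
Theorem 1 gives $S(a-\pi(a))\le(a-\pi(a))^\top\theta_c+r\|a-\pi(a)\|<0$. $\square$

## 4 Pairwise Sasvi for Lasso

In this section, we state the main theorem and compare it with other rules.

### 4.1 Proposed Rule

*Pairwise Sasvi* is test (3), with rivals chosen by (4) from the random family of Section 5.1.

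**Theorem 6** (Pairwise Sasvi). *Let $X$ be arbitrary, $q\ge2$ and $p\in(0,1)$. Put*
$$\ell=\ln(8d^2/p),\qquad L=\lceil q\ell\rceil,\qquad c=\frac{2(\ell+\ln L)}{\ln q}.$$
*After preprocessing $X$ at cost $O(nd\ell+qd\ell^4)$, the following hold.*

*(a) For every outcome of the preprocessing, the rule is safe and eliminates every feature that Dynamic Sasvi eliminates.*

*(b) A test costs one Dynamic Sasvi test, at most $2d$ inner products in $\mathbb R^n$, and $O(Ld)$ further operations.*

*(c) With probability at least $1-p$, simultaneously for all $y$, $\tilde\beta$ and $\tilde\theta\in\mathcal C$, the rule rejects every atom with $\Lambda(a)>(c+1)r$. In particular, if $\mathcal E\neq\emptyset$, it rejects every atom with*
$$\Delta(a)>(c+1)\,r\,\mathrm{dist}(a,\mathcal E).\tag{5}$$

**(Proof)** Part (a) follows from Lemma 3. The preprocessing cost and part (c) follow from Lemma 12, Theorem 5 and (2). Part (b) is shown in Section 5.2. $\square$

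Suppose that $n\ge4$ and $2\le d\le n^\gamma$ for a fixed $\gamma\ge1$. With $q=\sqrt n$ and $p=1/d$, we obtain $c=O(\gamma)$, preprocessing cost $O(nd\log d)$ and test cost $O(nd)$. For unrestricted $d$, the choice $q=2$ gives $c=O(\log d)$ and test cost $O(nd+d\log d)$.

For unit-norm columns, (1) and Lemma 2 guarantee rejection at a duality gap below $\Delta(a)^2/4$. Under quadratic growth, the square disappears.

**Corollary 7.** *Suppose that $\Delta(a)\ge\kappa\,\mathrm{dist}(a,\mathcal E)^2>0$. On the event of Theorem 6(c), $a$ is rejected whenever $G<\kappa\Delta(a)/(c+1)^2$.*

**(Proof)** By (2), $\Lambda(a)\ge\sqrt{\kappa\Delta(a)}$. Apply Lemma 2. $\square$

### 4.2 Arbitrary Designs with a Noisy Response

The margin is at most $\|\hat\theta\|\,\mathrm{dist}(a,\mathcal E)$, so noise cannot keep it away from zero. The slope behaves differently.

**Theorem 8.** *Let $X$ be arbitrary, $y\sim N(y_0,\sigma^2I)$, and $\zeta,\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, every inactive atom with $\mathrm{dist}(a,\mathrm{span}\,\mathcal E)\ge\zeta\,\mathrm{dist}(a,\mathcal E)$ satisfies*
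$$\Lambda(a)>\rho:=\frac{\varepsilon\sigma\zeta^2}{2d^2}.$$

**(Proof)** For almost every $y$, the set $\mathcal E$ is constant near $y$ (Tibshirani & Taylor, 2012). There $\hat\theta$ is the projection of $y$ onto $\{\theta\mid b^\top\theta=1\ \forall b\in\mathcal E\}$, so its Jacobian is the projector onto $\mathcal E^\perp$.

Fix a unit vector $u$, write $y=y_\perp+tu$ with $y_\perp\perp u$, and condition on $y_\perp$. The function $F(t)=u^\top\hat\theta$ is nondecreasing and Lipschitz. For almost every $y_\perp$, it satisfies $F'(t)=\mathrm{dist}(u,\mathrm{span}\,\mathcal E)^2$ almost everywhere. Since $\int_{\{|F|\le\rho\}}F'\le2\rho$, the set where $|F|\le\rho$ and $F'\ge\zeta^2$ has length at most $2\rho/\zeta^2$. Its probability is at most $\rho/(\sigma\zeta^2)$.

Take a union bound over the at most $2d^2$ lines spanned by differences of atoms. For $a$ as in the statement, let $b$ be its nearest active atom and $u=(b-a)/\|b-a\|$. Then $\mathrm{dist}(u,\mathrm{span}\,\mathcal E)\ge\zeta$ and $u^\top\hat\theta\ge0$. Outside the exceptional event, $u^\top\hat\theta>\rho$. $\square$

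An inverse-polynomial radius therefore suffices to reject all such atoms, however close they are to active ones.

### 4.3 Comparison to Dynamic Sasvi

Let $x:(\mathbb R/\mathbb Z)^m\to\mathbb R^n$ be twice continuously differentiable. Let the columns of $X$ be its values on a grid of step $h$, so that $d=h^{-m}$. Let $\theta^\infty$ be the projection of $y$ onto $\mathcal C_\infty=\{\theta\mid\max_t|x(t)^\top\theta|\le1\}$, and put $\eta(t)=x(t)^\top\theta^\infty$. We make two assumptions.

- **(A1)** The set $\{|\eta|=1\}$ is finite and nonempty, and the Hessian of $\eta$ is nonsingular on it.
- **(A2)** We have $y\ne\theta^\infty$, and no $x(t)$ lies on the line spanned by $y-\theta^\infty$.

The first is the usual nondegeneracy condition for fine grids (Duval & Peyré, 2017). The second excludes fits made of a single atom.

**Theorem 9.** *There are $M,\varepsilon_0>0$, depending only on $x(\cdot)$ and $y$, such that the following hold for every $h\le\varepsilon_0$ and every pair $(\tilde\beta,\tilde\theta)$ with $G\le\varepsilon_0$.*

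*(a) On the event of Theorem 6(c), Pairwise Sasvi keeps at most $M(1+d(cr)^m)$ features.*

*(b) If $r\ge Mh^2$, Dynamic Sasvi keeps at least $d\,r^{m/2}/M$ features.*

Appendix A.1 contains the proof. At $r=h$, Dynamic Sasvi keeps $\Omega(\sqrt d)$ features. Pairwise Sasvi keeps $O(c^m)$, which is polylogarithmic in $d$ even for $q=2$.

### 4.4 Comparison to All Rules Based on Matrix-Vector Products

For the lower bounds, a rule is *safe* if, on every instance and for every random seed, some solution vanishes on the features it eliminates.

A *$k$-product rule* receives $y,\tilde\beta,\tilde\theta$ and the column norms. It may request $k$ adaptively chosen products $Xu$ or $X^\top v$, and its other computation is unrestricted. Gap Safe, Dynamic Sasvi, the RYU test, and tests with a bounded number of shared half-spaces are all $O(1)$-product rules.

**Theorem 10.** *Let $N\ge65$ be odd, $s\ge1$ an integer, $\tau\in(0,1]$ and $k\le N/32$. For every safe $k$-product rule, there are a Lasso instance with $n=3N+2$ rows and $d=N(s+5)$ unit-norm columns, and a pair with $r\le\tau$, such that:*

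*(a) exactly $Ns$ features satisfy $|x_j^\top\hat\theta|<1$, and both atoms of each have slope at least $1/2$;*

*(b) with probability at least $4/5$, the rule keeps more than half of these features.*

Appendix A.2 contains the proof. If $\tau<1/(2c+2)$, one Pairwise Sasvi test eliminates all $Ns$ features with probability at least $1-p$. A product rule needs $\Omega(n)$ products to do so, the same order as it takes to read all of $X$.

### 4.5 Optimality of the Slope

A *metric rule* receives $y,\tilde\beta,\tilde\theta$, the column norms, and the products $X\tilde\beta$, $X^\top y$, $X^\top\tilde\theta$ and $X^\top X\tilde\beta$. It also receives estimates, correct within a factor of two, of all distances between signed columns. By trying all $\Theta(d^2)$ pairs, such a rule can reject every atom with $\Lambda(a)>5r$. We show that the order of this threshold cannot be improved.

Take any Lasso instance with $\hat\beta\ne0$ whose columns have unit norm and are distinct up to sign. Given $r>0$, append two rows and one column:
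$$X^+=\begin{pmatrix}X&0\\0&1/\sqrt2\\0&-1/\sqrt2\end{pmatrix},\quad y^+=\begin{pmatrix}y\\\sqrt2+2r\\0\end{pmatrix},\quad\tilde\beta=\begin{pmatrix}\hat\beta\\0\end{pmatrix},\quad\tilde\theta=\begin{pmatrix}\hat\theta\\\sqrt2\\0\end{pmatrix}.$$
Let $\omega(a)$ be the distance from $a$ to $\mathrm{span}(y,\hat\theta)\cup(-\mathcal E)$. Here $\Lambda$ and $\omega$ refer to the original instance.

**Theorem 11.** *The pair above has radius $r$. The extension preserves the margins of the original atoms and changes the slopes of the inactive ones by a factor of at most $\sqrt2$. Suppose that $|x_j^\top\hat\theta|<1$ and that some $a\in\{\pm x_j\}$ satisfies*
$$\Lambda(a)<r\,\omega(a)/16 .$$
*Then no safe metric rule, given the exact distances as its estimates, eliminates feature $j$ from the extended instance.*

Appendix A.3 contains the proof. For atoms with $\omega(a)$ bounded below, this matches Theorem 6(c) up to a factor $O(c)$.

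## 5 Implementation for Lasso

In this section, we construct the cover and count operations.

### 5.1 Construction of the Cover

We use Mondrian trees (Roy & Teh, 2008), whose separation times are exponential (Balog et al., 2016). Repeating random partitions to cover all close pairs is the principle behind locality-sensitive hashing (Indyk & Motwani, 1998) and high-dimensional spanners (Har-Peled et al., 2013).

Draw a standard Gaussian matrix $Z$ with $k_0=\lceil29\ell\rceil$ rows, and set $z_a=\sqrt{\pi/2}\,Za/k_0$. Build $L$ independent binary trees, each starting at time $0$ from the root $\mathcal V$. A node $K$ containing at least two distinct points $z_a$ is split as follows.

1. Compute the side lengths of the bounding box of $\{z_a\mid a\in K\}$.
2. Wait an exponential time whose rate is their sum. Let $t_K$ be the total time elapsed since time $0$.
3. Choose a coordinate with probability proportional to its side length, and cut that side at a uniform position.

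The family consists of all internal nodes, with weights $w_K=\frac32(\ell+\ln L)/t_K$.

**Lemma 12.** *The trees can be built at cost $O(nd\ell+qd\ell^4)$. With probability at least $1-p$, they form a $c$-cover for the value of $c$ in Theorem 6.*

Appendix A.4 contains the proof. Neither bound depends on the smallest distance between features.

### 5.2 Computational Cost of Pairwise Sasvi Screening

**Algorithm 1** (One Pairwise Sasvi test)

1. Compute $r$, and compute $a^\top\theta_o$, $a^\top\mu$ and $a^\top\theta_c$ for all atoms.
2. In each tree, find every $b_K$ in one upward sweep.
3. In one downward sweep, find for each leaf the ancestor maximizing $b_K^\top\theta_c-rw_K$.
4. Take the best of the $L$ ancestors of each atom to obtain $\pi(a)$.
5. Compute $\|a-\pi(a)\|$ from $X$ and apply (3).
6. Eliminate $j$ if both $x_j$ and $-x_j$ are rejected.

Step 1 is the work of Dynamic Sasvi. Steps 2–4 cost $O(Ld)$. Step 5 needs one inner product per atom, because the other arguments of $S$ are differences of numbers from step 1. This proves Theorem 6(b). Since step 5 uses true distances, an unlucky cover cannot cause a wrong elimination.

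One cover serves a whole regularization path. It also remains a cover when restricted to the surviving atoms. Active atoms always survive, so guarantee (5) persists as features are removed.

## 6 Conclusion

Pairwise Sasvi strengthens the guarantee of Dynamic Sasvi from the margin condition (1) to the relative condition (5), at the same order of cost per test when $d$ is polynomial in $n$. No refinement based on $o(n)$ matrix-vector products can do the same. The gain comes from correlation: if the atoms are well separated, slopes and margins are comparable. Our results are theoretical, and we have not measured running times. For Lasso-like penalties other than Lasso and those in Appendix B, we have established only Lemma 3.

## References

- Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
- Balog, M., Lakshminarayanan, B., Ghahramani, Z., Roy, D. M., and Teh, Y. W. The Mondrian kernel. *UAI*, 2016.
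- Bonnefoy, A., Emiya, V., Ralaivola, L., and Gribonval, R. Dynamic screening: Accelerating first-order algorithms for the Lasso and group-Lasso. *IEEE Trans. Signal Process.*, 2015.
- Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Duval, V. and Peyré, G. Sparse regularization on thin grids I: the Lasso. *Inverse Problems*, 2017.
- El Ghaoui, L., Viallon, V., and Rabbani, T. Safe feature elimination for the Lasso and sparse supervised learning problems. Preprint, 2010.
- Fercoq, O., Gramfort, A., and Salmon, J. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015.
- Flinth, A., de Gournay, F., and Weiss, P. Grid is good: Adaptive refinement algorithms for off-the-grid total variation minimization. Preprint, 2023.
- Goldstein, R. F. Efficient rotamer elimination applied to protein side-chains and related spin glasses. *Biophys. J.*, 1994.
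- Har-Peled, S., Indyk, P., and Sidiropoulos, A. Euclidean spanners in high dimensions. *SODA*, 2013.
- Herzet, C. and Drémeau, A. Joint screening tests for LASSO. arXiv:1710.09809, 2017.
- Indyk, P. and Motwani, R. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*, 1998.
- Liu, J., Zhao, Z., Wang, J., and Ye, J. Safe screening with variational inequalities and its application to Lasso. *ICML*, 2014.
- Ndiaye, E., Fercoq, O., Gramfort, A., and Salmon, J. Gap Safe screening rules for sparsity enforcing penalties. *JMLR*, 2017.
- Ndiaye, E., Fercoq, O., and Salmon, J. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.
- Nemirovsky, A. S. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
- Neretin, Y. A. Hua-type integrals over unitary groups and over projective limits of unitary groups. *Duke Math. J.*, 2002.
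- Raj, A., Olbrich, J., Gärtner, B., Schölkopf, B., and Jaggi, M. Screening rules for convex problems. Preprint, 2016.
- Roy, D. M. and Teh, Y. W. The Mondrian process. *NIPS*, 2008.
- Soare, M., Lazaric, A., and Munos, R. Best-arm identification in linear bandits. *NIPS*, 2014.
- Tibshirani, R. Regression shrinkage and selection via the Lasso. *JRSS B*, 1996.
- Tibshirani, R. J. and Taylor, J. Degrees of freedom in Lasso problems. *Ann. Statist.*, 2012.
- Tran, T.-L., Elvira, C., Dang, H.-P., and Herzet, C. Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces. arXiv:2203.00987, 2022.
- Tran, T.-L., Elvira, C., Dang, H.-P., and Herzet, C. One to beat them all: "RYU" – a unifying framework for the construction of safe balls. *Open J. Math. Optim.*, 2025.
- Xiang, Z. J., Wang, Y., and Ramadge, P. J. Screening tests for Lasso problems. *IEEE TPAMI*, 2017.
- Yamada, H. and Yamada, M. Dynamic Sasvi: Strong safe screening for norm-regularized least squares. arXiv:2102.04108; *NeurIPS*, 2021.

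## A Proof of Theorems

### A.1 Proof of Theorem 9

**(Proof)** All implicit constants and all $\kappa_i>0$ depend only on $x(\cdot)$ and $y$.

If $t^*$ maximizes $|x(t)^\top\theta|$, the gradient of $x(t)^\top\theta$ vanishes there. Hence
$$|x(t)^\top\theta|\ge|x(t^*)^\top\theta|-O(\|\theta\|\,\mathrm{dist}(t,t^*)^2).\tag{6}$$
Apply this to $\hat\theta$, with $t$ the grid point nearest to $t^*$. Since $\|\hat\theta\|\le\|y\|$, some $\theta'=\hat\theta/(1+O(h^2))$ belongs to $\mathcal C_\infty$. Since $\theta^\infty\in\mathcal C$, the projection inequality gives
$$\|\theta^\infty-\hat\theta\|^2\le\|y-\theta^\infty\|^2-\|y-\hat\theta\|^2\le\|y-\theta'\|^2-\|y-\hat\theta\|^2=O(h^2).\tag{7}$$

*Part (a).* Fix a grid point $t$. Let $t_0$ be the nearest point with $|\eta(t_0)|=1$, and let $\delta=\mathrm{dist}(t,t_0)$. By (A1) and compactness, $1-|\eta(t)|\ge\kappa_1\delta^2$. Let $t'$ be the grid point nearest to $t_0$, and put $b=\eta(t_0)x(t')$. By (6), $b^\top\theta^\infty\ge1-O(h^2)$. There are two atoms at $t$.

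- For $a=\eta(t_0)x(t)$, we have $\|b-a\|=O(\delta+h)$ and $(b-a)^\top\theta^\infty\ge\kappa_1\delta^2-O(h^2)$.
- For $a=-\eta(t_0)x(t)$, we have $\|b-a\|=O(1)$ and $1-a^\top\theta^\infty\ge\max\{\kappa_1\delta^2,\,2-O(\delta^2)\}\ge\kappa_2$.

Suppose that $h$ is small and $\delta$ exceeds a sufficiently large multiple of $h$. In both cases, $(b-a)^\top\theta^\infty\ge\kappa_3\delta\|b-a\|>0$. By (7), $\Lambda(a)\ge\kappa_3\delta-O(h)$.

Theorem 6 now shows that every surviving feature has $\delta=O(cr+h)$. There are $O((1+cr/h)^m)=O(1+d(cr)^m)$ such grid points.

*Part (b).* Strong convexity of the loss gives $\frac12\|\mu-X\hat\beta\|^2\le G$. With (7), this shows that $\mu$ is arbitrarily close to $y-\theta^\infty$ when $\varepsilon_0$ is small. By (A2) and compactness, $\mu\ne0$ and $\mathrm{dist}(x(t),\mathbb R\mu)\ge\kappa_4$ for all $t$.

If $\alpha=0$, then $r=\frac12\|y-\tilde\theta\|\ge\frac12\|y-\hat\theta\|$, which contradicts Lemma 2 for small $\varepsilon_0$. Thus $\alpha>0$ and $\theta_c^\top\mu=\|\tilde\beta\|_1>0$. Hölder's inequality gives $\max_t|x(t)^\top\theta_c|\ge1$.

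The region $\mathcal R^{\rm DS}$ contains $\theta_c+v$ for every $v\perp\mu$ with $\|v\|\le r$. Therefore $S(a)\ge a^\top\theta_c+\kappa_4r$ for every atom.

Apply (6) to $\theta_c$, whose norm is at most $\|y\|+r$. Dynamic Sasvi keeps every grid point within $\kappa_5\sqrt r$ of the maximizer. If $r\ge Mh^2$ with $M$ large, there are at least $(\sqrt r/h)^m/M$ such points. $\square$

### A.2 Proof of Theorem 10

Rotating the unseen part of a matrix is a classical technique (Nemirovsky, 1992), and Haar matrices are used for related lower bounds by Dereziński et al. (2026). The reduction to a smaller orthogonal matrix in the next proof follows an idea of Neretin (2002).

**Lemma 13.** *Let $N$ be odd, let $O$ be uniform on $SO(N)$, and let $\nu$ be its unit fixed vector, which is almost surely unique up to sign. Suppose that an algorithm makes $l\le N-2$ adaptive products with $O$ or $O^\top$. Let $U$ be spanned by its inputs to $O$ and its outputs from $O^\top$. Then $\mathbb E\|P_U\nu\|^2\le l/(N-l)$.*

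**(Proof)** Fix the seed. By orthogonalizing and padding, we may assume that each product adds one dimension to $U$. Thus the next request is $Ou$ for a unit vector $u\perp U$, or $O^\top v$ for a unit vector $v\perp OU$. It increases $\|P_U\nu\|^2$ by $(u^\top\nu)^2$ or $(v^\top\nu)^2$, respectively.

Suppose that $\dim U=t$ and, inductively, that $\nu\notin U$. The history determines $A=OP_U$. Given the history, $O$ is uniform among the rotations with this restriction to $U$, since all of them give the same answers.

If $Ax=x$, then $\|P_Ux\|=\|x\|$, so $x\in U$ and $Ox=x$, which forces $x=0$. We may therefore define
$$T=P_{U^\perp}(I-A)^{-1}:(OU)^\perp\to U^\perp .$$
For $w\perp OU$ and $x=(I-A)^{-1}w$, the sum $x=Ax+w$ is orthogonal. Hence $\|x\|^2=\|P_Ux\|^2+\|w\|^2$, and $T$ is an isometry.

It follows that $R=TO|_{U^\perp}$ is uniform on one component of the orthogonal group of $U^\perp$. In particular, its law is invariant under conjugation.

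The equation $Ox=x$ reads $(I-A)x=OP_{U^\perp}x$. Thus the fixed space of $R$ is exactly the line spanned by $P_{U^\perp}\nu$. This line is uniformly distributed in $U^\perp$. The conditional mean of $(u^\top\nu)^2$ is therefore at most $1/(N-t)$, and almost surely $\nu\notin U+\mathbb Ru$.

The same argument for $O^\top$ and $OU$ handles the other kind of request. Summing over $t<l$ proves the lemma. $\square$

**(Proof of Theorem 10)** We use a random instance with two blocks in orthogonal coordinates.

*First block.* Let
$$B=\frac12\begin{pmatrix}I&I\\I&O\end{pmatrix},\qquad\bar\nu=\frac{(\nu,-\nu)}{\sqrt2},$$
and let $f$ be the first coordinate vector of $\mathbb R^{2N}$. The kernel of $B^\top$ is spanned by $\bar\nu$. Let $z$ be the minimum-norm solution of $Bz=f-(f^\top\bar\nu)\bar\nu$.

Choose $\Gamma\ge1$, depending only on $N$, so that $\|z\|_1\le\Gamma$ and $|\nu_1|\ge1/\Gamma$ hold together with probability at least $9/10$. Call such an $O$ *good*.

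The block has the $4N$ unit columns $(1/\sqrt2,\pm B_i)$, where $B_i$ are the columns of $B$. Its response is $(\sqrt2+\tau,\ \tau f/\Gamma)$. For good $O$, there are nonnegative coefficient vectors $\beta^\pm$ of total mass $\sqrt2\tau$ with $\beta^+-\beta^-=\tau z/\Gamma$. Their residual is
$$\Big(\sqrt2,\ \frac{\tau\nu_1}{\sqrt2\,\Gamma}\,\bar\nu\Big).\tag{8}$$
It has inner product $1$ with every column, so it is the dual solution. On this block we take $\tilde\beta=0$ and $\tilde\theta=(\sqrt2,0)$. The gap is at most $\tau^2$.

*Second block.* Let $e_0,\dots,e_N$ be new coordinate vectors. Put $\epsilon=\tau/(25\Gamma^2)$ and choose distinct $\epsilon_1,\dots,\epsilon_s\in(0,\epsilon]$. For $i=1,\dots,N$, cluster $i$ consists of the column $e_i$ and the $s$ *probes* $\cos\epsilon_l\,e_i-\sin\epsilon_l\,e_0$.

The response is $e_0+2\sum_{i\ge1}e_i$. The solution puts coefficient $1$ on each column $e_i$, and its residual is $\sum_{i\ge0}e_i$. We use this exact pair on the second block. By Lemma 2, the combined pair has $r\le\tau$.

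A probe $x$ in cluster $i$ satisfies
$$\|e_i-x\|\le\epsilon,\qquad \|e_i-x\|\le\Delta(x)=1-\cos\epsilon_l+\sin\epsilon_l\le2\epsilon .$$
Comparison with $e_i$ gives $\Lambda(x)\ge1$ and $\Lambda(-x)\ge\frac12$. This proves (a) for good $O$.

*What the rule cannot learn.* The initial input is independent of $O$. Each product with $X$ or $X^\top$ can be simulated by one product with $O$ or $O^\top$.

Let $J$ contain one eliminated probe from each cluster that has one. Let $W$ be spanned by $\tilde\theta$, by the vectors $v$ in requests $X^\top v$, and by the vectors $X_Ju_J$ for requests $Xu$. Then $\dim W\le k+1$, and $W$ is determined by the transcript and the seed.

Let $\Pi$ send a vector to $(v'-v'')/\sqrt2$, where $(v',v'')$ are its coordinates in the rows of $B$. This map is a contraction and $\Pi\tilde\theta=0$. With at most $k$ more products, we can arrange that $U\supset\Pi W$ in Lemma 13. Then $\mathbb E\|P_U\nu\|^2\le1/15$, so Markov's inequality gives $\mathrm{dist}(\nu,U)\ge\frac12$ with probability greater than $9/10$.

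By (8), with probability greater than $4/5$, $O$ is good and
$$\mathrm{dist}(\hat\theta,W)\ge\frac{\tau}{2\sqrt2\,\Gamma^2}>8\epsilon.\tag{9}$$
Fix a good $O$ for which (9) holds with probability at least $4/5$ over the seed.

*Consequence of safety.* Suppose that (9) holds and $|J|\ge N/2$. Let $w$ be the unit vector along $P_{W^\perp}\hat\theta$. Since $k+2\le N/16$, some probe $x$ in $J$ belongs to a cluster $i$ with
$$\|P_We_i\|^2+(e_i^\top w)^2\le\frac{k+2}{|J|}\le\frac18 .$$
For this probe,
$$\|P_{W^\perp}x\|-x^\top w\ge1-\|P_We_i\|-|e_i^\top w|-2\epsilon\ge\tfrac14 .$$
Choose an orthogonal map $H$ that fixes $W$ pointwise and sends $P_{W^\perp}x$ to $\|P_{W^\perp}x\|w$. By (9),
$$(Hx)^\top\hat\theta\ge1-2\epsilon+\tfrac14\mathrm{dist}(\hat\theta,W)>1.\tag{10}$$

Apply $H$ to all columns in $J$. This preserves the column norms, the feasibility of $\tilde\theta$, and every answer. With the same seed, the rule eliminates $J$ from the modified instance as well.

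The two instances coincide after deleting $J$, so safety implies that they have the same dual solution. This contradicts (10). Hence $|J|<N/2$, which proves (b). $\square$

### A.3 Proof of Theorem 11

**(Proof)** The extended instance has the solution $(\hat\beta,\sqrt2r)$ and the dual solution $\hat\theta^+=(\hat\theta,\sqrt2+r,r)$. Substitution in Section 2.3 gives $\alpha=\frac12$ and radius $r$. Margins are unchanged. The new atoms contribute at most $\Delta(b)/\sqrt2$ to the slope of an inactive atom $b$, and this is at most $\sqrt2\Lambda(b)$ by (2).

Write $\omega=\omega(a)\le1$. By (2), $4\Delta(a)/r<\omega/2$. For every original atom $b\ne a$,
$$\Delta(b)\ge\Delta(a)-\Lambda(a)\|b-a\|>\Delta(a)-\tfrac r4\|b-a\|.$$
We can therefore choose $\delta\in(4\Delta(a)/r,\ \omega/2)$ so that the function $\psi(v)=\frac14\max(0,\delta-\|v-a\|)$ satisfies $r\psi(b)\le\Delta(b)$ for all $b\neq a$. With $\varphi(v)=\psi(v)-\psi(-v)$, we get
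$$r\varphi(a)>\Delta(a),\qquad r\varphi(b)\le\Delta(b)\quad(b\ne a).\tag{11}$$
Moreover, $\varphi$ vanishes on $\mathcal E$. Indeed, for $b\in\mathcal E$ we have $\Delta(b)=0$ and $\|a+b\|\ge\omega>\delta$.

Let $Q$ project onto $\mathrm{span}(y,\hat\theta)^\perp$. The support of $\varphi$ consists of two disjoint balls, on which $\|Qv\|\ge\omega-\delta\ge4|\varphi(v)|$. On this support, define
$$\Phi(v)=\Big(v-\chi\frac{Qv}{\|Qv\|},\ 0,\ \varphi(v)\Big),\qquad\chi=\|Qv\|-\sqrt{\|Qv\|^2-\varphi(v)^2}.$$
Elsewhere, put $\Phi(v)=(v,0,0)$.

Replace each original column $(x_i,0,0)$ with $\Phi(x_i)$. The map $\Phi$ is odd, preserves norms and fixes the active atoms. It also preserves inner products with $y^+$, $\tilde\theta$ and $X^+\tilde\beta$. Thus the norms and the four products are unchanged.

We next check the distances. On the support of $\varphi$, the partial derivatives of $\chi$ with respect to $\|Qv\|$ and $\varphi$ are at most $0.04$ and $0.26$ in absolute value, and $\chi\le0.04\|Qv\|$. The derivative of $Qv/\|Qv\|$ has norm at most $1/\|Qv\|$. The continuous displacement $\Phi(v)-(v,0,0)$ therefore has Lipschitz constant at most
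$$0.04+\tfrac{0.26}{4}+0.04+\tfrac14<\tfrac12 .$$
It vanishes at $0$, so it moves each atom by at most $\frac12$. All distances, including the distances $\sqrt2$ to the appended atoms, thus change by a factor in $[\frac12,\frac32]$. The old distances are valid estimates for the modified instance, and the rule can receive identical inputs on the two instances.

Finally, $\Phi(b)^\top\hat\theta^+=1-\Delta(b)+r\varphi(b)$. By (11), $\hat\theta^+$ is the dual solution of the modified instance with column $j$ deleted, but it is infeasible when column $j$ is present. Every solution of the modified instance therefore uses feature $j$, and a safe rule must keep it. $\square$

### A.4 Proof of Lemma 12

**(Proof)** There are at most $2d^2$ pairs of atoms. For each pair, $\|z_a-z_b\|_1/\|a-b\|$ has mean $1$ and is a $\sqrt{\pi/(2k_0)}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it leaves $[\frac23,\frac43]$ with probability at most $2e^{-k_0/(9\pi)}\le2e^{-\ell}$. With probability at least $1-p/2$, all pairs therefore satisfy
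$$\tfrac23\|a-b\|\le\|z_a-z_b\|_1\le\tfrac43\|a-b\|.\tag{12}$$

Fix such a $Z$. Let $T_{ab}$ be the time at which a given tree separates $a$ and $b$. While they share a node, separating cuts arrive at rate $\|z_a-z_b\|_1$, whatever that node is. Hence $T_{ab}\|z_a-z_b\|_1$ is a standard exponential variable. Consider two events.

- In every tree, every pair has $T_{ab}\|z_a-z_b\|_1\le\ell+\ln L$. This fails with probability at most $2d^2e^{-\ell}=p/4$.
- Every pair has $T_{ab}\|z_a-z_b\|_1\ge\ln q$ in some tree. This fails with probability at most $2d^2(1-1/q)^L\le p/4$.

Assume that both hold. If $a,b\in K$, then $T_{ab}\ge t_K$, so the first event and (12) give $\|a-b\|\le w_K$. For a given pair, take the tree supplied by the second event and the node $K$ that separates the pair. Then $t_K=T_{ab}$, and
$$w_K\le\frac32\cdot\frac{\ell+\ln L}{\ln q}\,\|z_a-z_b\|_1\le c\|a-b\|.$$

Removing repeated atoms by sorting and computing the sketch cost $O(nd\ell)$. To build a tree, store each node's points in $k_0$ balanced search trees, one per coordinate. At a split, scan the cut coordinate from both ends to find the smaller side, and move only that side to new search trees. An atom moves $O(\log d)$ times, at cost $O(k_0\log d)$ each time. The $L$ trees thus cost $O(Lk_0d\log^2d)=O(qd\ell^4)$. $\square$

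## B Rules for Other Problems

**Weighted and non-negative Lasso:** Divide each column by its positive weight, and omit $-x_j$ from $\mathcal V$ if $\beta_j\ge0$ is imposed. Theorem 6 holds with the same proof.

**Other losses:** Theorem 5 uses only the constraints $a^\top\hat\theta\le1$ and a ball containing $\hat\theta$. For an $\ell_1$-regularized smooth convex loss, such as the logistic loss, let $S$ be the support function of the RYU ball. Theorem 6 then holds with the RYU test in place of Dynamic Sasvi.

**Group Lasso:** Let the blocks $X_1,X_2,\dots$ have equal size and operator norm at most $1$, and put $s_i(\theta)=\|X_i^\top\theta\|^2$. Block $i$ is inactive if $s_i(\hat\theta)<s_j(\hat\theta)$ for some $j$. We have $\|X_jX_j^\top-X_iX_i^\top\|_{\rm op}\le2\|X_j-X_i\|_F$. On the ball of Theorem 1, $s_j-s_i$ therefore differs from its value at $\theta_c$ by at most $r'\|X_j-X_i\|_F$, where $r'=2r(2\|\theta_c\|+r)$.

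Build the cover on the vectorized blocks, and use the scores $s_i(\theta_c)$ and the radius $r'$ in (4). Eliminate block $i$ when its rival $j$ satisfies $s_j(\theta_c)-s_i(\theta_c)>r'\|X_j-X_i\|_F$. This is safe. Given a $c$-cover, the proof of Theorem 5 shows that it eliminates every block $i$ for which some $j$ satisfies
$$s_j(\hat\theta)-s_i(\hat\theta)>(c+1)\,r'\,\|X_j-X_i\|_F .$$
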